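# Dynamic consistency and learning from vacuous belief

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent observes a sequence of finitely valued variables, evaluates acts by folding back monotone certainty equivalents, and regards the order of observations as irrelevant. No uncertainty calculus is assumed. If its evaluations approach the sample average along every data sequence, then it is exactly Bayesian, with a possibly improper prior, once each value has been seen a fixed number of times. The priors that occur are characterized. If such an agent starts from Giang's rule for vacuous belief, its first observation must make it certain that the same value will recur. When convergence is replaced by continuity and representation invariance, all possible evaluations after the first observation are determined. None depends on the sample size, and the only convergent one is the sample average.

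## 1 INTRODUCTION

The theory of decision under ignorance, begun by Arrow and Hurwicz [2], describes an agent that has no evidence. Giang [11] treated ignorance as an ordinary state of belief and asked which evaluations of acts can then be computed by folding back. For outcomes in $[0,1]$, he showed that unanimity, monotonicity, continuity, dependence on the range alone, and consistency over all partitions leave only the rules

$$\mathcal E(f)=\operatorname{med}(\min f,\ a,\ \max f),\qquad a\in[0,1],\tag{1}$$

where med is the median of three numbers.

An artificial agent is not meant to stay ignorant. One would like it to start from (1), remain cautious while its data are few, and approach expected utility as they accumulate. Walley's imprecise Dirichlet model [18] is the best known design of this kind. It is natural to ask whether any such design, in any representation of uncertainty, is dynamically consistent.

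This paper answers the question for an agent that treats its observations symmetrically. Theorem 1 is a de Finetti theorem that assumes no additivity, convexity, continuity or strict monotonicity. It says that an agent whose evaluations converge to the sample average along every sequence is eventually *exactly* Bayesian, provided every value keeps occurring. Its ambiguity cannot merely shrink toward zero. Theorem 2 says that such an agent can leave (1) only by jumping to certainty.

Theorem 3 drops convergence. It assumes continuity and retains, after data arrive, the symmetry and embedding principles that define vacuous belief. It gives the counterpart of (1) for every nonempty sample.

## 2 REPRESENTATION OF A LEARNING AGENT

Observations take values in a finite set $\mathcal X$ with $k\ge2$ elements. A *history* $h$ is a finite sequence of values. Its length is $|h|$, and $hx$ is $h$ followed by $x$. An *act of horizon $n$* is a mapping $\mathcal X^n\to[0,1]$ whose arguments are the next $n$ observations. Outcomes are in utility units, and constant acts are denoted by their outcomes.

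After $h$, the agent holds some belief $\Delta_h$. It may be a set of probabilities, a belief function or any other plausibility measure. Only the resulting certainty equivalent $\mathcal E_h=\mathcal E(\Delta_h,\cdot)$ will matter.

**Definition 1** *A* learning rule *assigns to every history $h$ a function $\mathcal E_h:[0,1]^{\mathcal X}\to[0,1]$ with the following two properties.*

**Unanimity** $\mathcal E_h(t)=t$ for every constant $t$.

**Monotonicity** If $f\le g$ then $\mathcal E_h(f)\le\mathcal E_h(g)$.

The rule is defined at all histories, including those the agent did not expect. Dynamic consistency means that longer acts are evaluated by folding back:

$$\mathcal E_h(f)=\mathcal E_h\big(x\mapsto \mathcal E_{hx}(f(x,\cdot))\big).\tag{2}$$

This is the sequential consistency of [11], required only for the partition generated by the next observation.

An act of horizon two is a matrix $z$ whose rows are indexed by the first observation. Its transpose $z^\top$ is the same act with the two observations interchanged.

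**Definition 2** *A learning rule is* exchangeable *if, for every $h$, the function $\mathcal E_h$ is unchanged when $h$ is reordered, and $\mathcal E_h(z)=\mathcal E_h(z^\top)$ for all $z$.*

For probabilities, these are the predictive conditions for exchangeability of Fortini, Ladelli and Regazzini [10].

**Lemma 1** *For an exchangeable rule, $\mathcal E_h(f)$ is unchanged if the arguments of $f$ are permuted, or if arguments that $f$ ignores are inserted.*

**Proof:** Interchange arguments $i$ and $i+1$, and fold back all later observations. For each $w\in\mathcal X^{i-1}$, the matrix of values at the histories $hwxy$ is transposed, because the order of a history is irrelevant. Its value at $hw$ is therefore unchanged. Adjacent interchanges generate all permutations. Ignored arguments can be appended by Unanimity and then moved. ∎

As an example, the imprecise Dirichlet model with parameter 1 gives

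$$\mathcal E_{x_1\dots x_n}(f)=\frac{f(x_1)+\dots+f(x_n)+\min f}{n+1}.\tag{3}$$

Let $z$ have rows $(1,0)$ and $(1,\frac12)$. Folding back to the empty history gives $\frac12$ for $z$ and $\frac14$ for $z^\top$. So (3) is not exchangeable when folded back. The next section shows that this is not an accident of the formula.

## 3 DYNAMIC CONSISTENCY OF CONVERGENT LEARNING

Let $\Theta$ be the simplex of probability vectors on $\mathcal X$, and $\Theta^\circ$ the set of strictly positive ones. For $h=x_1\dots x_n$, put $\theta^h=\prod_i\theta_{x_i}$ and let $\hat\theta_h$ be the vector of relative frequencies. The expected utility of an act of horizon $n$ under independent sampling is the polynomial

$$Bf(\theta)=\sum_{w\in\mathcal X^n}\theta^w f(w).$$

Inequalities between functions on $\Theta$ are meant at every point.

The requirement that the agent learns is a version of Reichenbach's axiom from inductive logic.

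**Convergence** For every infinite sequence $x_1,x_2,\dots$ and every act $f$ of horizon one,
$$\mathcal E_{x_1\dots x_n}(f)-\frac1n\sum_{i\le n}f(x_i)\longrightarrow0 .$$

No rate is imposed, and (3) satisfies the condition. In Lemmas 2 to 4 the rule is exchangeable and satisfies Convergence.

**Lemma 2** *For each fixed horizon, $\mathcal E_h(f)-Bf(\hat\theta_h)\to0$ as $|h|\to\infty$, uniformly in $h$ and $f$.*

**Proof:** Fix $f$ of horizon one, and suppose the error stays above some $\varepsilon>0$ on histories of growing length. Pass to a subsequence along which the count of each value is nondecreasing. After reordering, these histories are initial segments of one infinite sequence, contrary to Convergence. Uniformity in $f$ follows by enclosing $f$ between two acts with values in a fine finite grid.

Within $n$ steps of $h$, each frequency moves by at most $n/|h|$. So for horizon $n$, each folding step is uniformly close to averaging with weights $\hat\theta_h$. Averaging does not enlarge errors, and the claim follows by induction. ∎

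**Lemma 3** *If $Bf<Bg$, then $\mathcal E_h(f)\le\mathcal E_h(g)$ for every $h$.*

**Proof:** By Lemma 1, both acts can be postponed by $n$ observations without changing their values. Folding back turns the postponed acts into $w\mapsto\mathcal E_{hw}(f)$ and $w\mapsto\mathcal E_{hw}(g)$ on $\mathcal X^n$. Since $\min(Bg-Bf)>0$, Lemma 2 shows that the first is below the second for large $n$. Monotonicity finishes the proof. ∎

The main result can now be stated.

**Theorem 1** *Suppose an exchangeable learning rule satisfies Convergence. Then there are an integer $K\ge1$ and a Borel measure $\mu$ of full support on $\Theta^\circ$, with $\int\prod_x\theta_x^K\,d\mu<\infty$, such that*

$$\mathcal E_h(f)=\frac{\int Bf(\theta)\,\theta^h\,d\mu}{\int\theta^h\,d\mu}\tag{4}$$

*for all acts $f$ and all histories $h$ in which every value occurs at least $K$ times. The measure is unique up to a positive factor.*

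*Conversely, every such pair $(K,\mu)$ arises from an exchangeable rule that satisfies Convergence. The rule can be chosen to equal (1) at the empty history, for any $a$.*

The essential step is to obtain exact additivity at a single history.

**Lemma 4** *There are a history $h_0$ and a probability measure $\nu$ on $\Theta$ such that $\nu(\Theta^\circ)>0$ and $\mathcal E_{h_0}(f)=\int Bf\,d\nu$ for all acts $f$.*

**Proof:** (lemma) Let $h$ contain every value $N$ times, with $N$ large. Fix $x\ne y$. Put $h_0=hxy$ and $W=\mathcal E_{hxy}=\mathcal E_{hyx}$.

*Step 1: comparing sums.* Let $z(b,c,d)$ pay $b$ on $(x,y)$, $c$ on $(y,x)$ and $d$ elsewhere. Define
$$G(b,c)=\sup_{d<1}\mathcal E_h(z(b,c,d)).$$
Consider the act that continues with $f$ after $(x,y)$, with $f'$ after $(y,x)$, and pays $d$ otherwise. Its value at $h$ is $\mathcal E_h(z(Wf,Wf',d))$, and its polynomial is
$$\theta_x\theta_y(Bf+Bf')+(1-2\theta_x\theta_y)d.$$
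Compare it, by Lemma 3, with the act built from $g,g'$ and some $d'\in(d,1)$. Taking suprema gives

$$Bf+Bf'<Bg+Bg'\ \Longrightarrow\ G(Wf,Wf')\le G(Wg,Wg').\tag{5}$$

By Lemma 2, $G(b,c)$ tends to $1+(b+c-2)/k^2$ as $N$ grows. Take $N$ so large that $G(.3,.3)<G(.4,.4)$ and $G(.6,.6)<G(.7,.7)$.

Put $v=G(.3,.3)$ and $t=\sup\{s:G(s,s)\le v\}$, so that $t\in[.3,.4]$. Applied to constants, (5) shows that $G(b,c)\le v$ if $b+c<2t$, and $G(b,c)>v$ if $b+c>2t$. Hence

$$Bf+Bf'<Bg+Bg'\ \text{ and }\ Wf+Wf'>2t\ \Longrightarrow\ Wg+Wg'\ge2t.\tag{6}$$

Taking $f'=t+\delta$ and $g'=t-\delta$ for small $\delta>0$ gives

$$Bf<Bg\ \text{ and }\ Wf\ge t\ \Longrightarrow\ Wg>t.\tag{7}$$

*Step 2: separation.* Call an act *interior* if it avoids the outcomes 0 and 1. In $C(\Theta)$ define

$$P=\{\varphi:\varphi>Bf\text{ for some interior }f\text{ with }Wf>t\},$$
$$Q=\{\varphi:\varphi<Bf\text{ for some interior }f\text{ with }Wf<t\}.$$

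These sets are open, and they are disjoint by Lemma 3.

Let $f,f'$ be interior with $Wf,Wf'>t$, and let $\bar f=(f+f')/2$. For small $\delta>0$, (6) gives $W(\bar f+\delta)\ge t$, and then (7) gives $W(\bar f+2\delta)>t$. So $P$ is closed under midpoints. Being open, it is convex. The contrapositives of (6) and (7) show in the same way that $Q$ is convex.

By the Hahn–Banach theorem, a nonzero continuous linear functional separates $P$ from $Q$. It is positive because $P$ is closed upward. After scaling, it is integration against a probability measure $\nu$. Write $Lf=\int Bf\,d\nu$.

Constants above $t$ lie in $P$ and constants below $t$ lie in $Q$, so the separating level is $t$. Using (7) and small shifts, we find for interior $g$ that $Wg\ge t$ implies $Lg\ge t$, and $Wg\le t$ implies $Lg\le t$.

*Step 3: from one level to all levels.* Let $f$ be any act and $c\in(0,1)$. If $Wf+c>2t$, then (6) gives $Wg\ge t$ for the interior act $g=(f+c)/2+\delta$. Letting $\delta\to0$ yields $Lf+c\ge2t$. Likewise, $Wf+c<2t$ implies $Lf+c\le2t$.

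Thus no point of $(2t-1,2t)$ lies strictly between $Wf$ and $Lf$. In particular,
$$\min(Wf,.6)=\min(Lf,.6).$$
Repeating the argument with $v=G(.6,.6)$ gives a level in $[.6,.7]$ and another such functional $L'$ with
$$\max(Wf,.4)=\max(L'f,.4).$$
On acts with values in $[.4,.6]$ we have $L=W=L'$. Both functionals are affine, so $L=L'$ on all acts. Hence $W=L$.

Finally, let $f$ be the indicator of a sequence that lists each value once. Then $Bf=\prod_x\theta_x$, and $Wf>0$ for large $N$ by Lemma 2. So $\nu(\Theta^\circ)>0$. ∎

**Proof:** (theorem) ($\Rightarrow$) At $h_0$, evaluate the act that continues with $f$ after $x$ and pays 0 otherwise. Lemma 4 and (2) give
$$\int\theta_x\,Bf\,d\nu=\mathcal E_{h_0x}(f)\int\theta_x\,d\nu .$$
The last integral is positive. So $\mathcal E_{h_0x}$ is represented by the normalization of $\theta_x\,d\nu$, which again gives positive mass to $\Theta^\circ$. By induction, $\mathcal E_{h_0w}$ is represented by the normalization of $\theta^w\,d\nu$ for every $w$.

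Let $K$ exceed every count in $h_0$, and put $d\mu=d\nu/\theta^{h_0}$ on $\Theta^\circ$. A history with all counts at least $K$ can be reordered as $h_0w$, where $w$ contains every value. Then $\theta^w$ vanishes outside $\Theta^\circ$, which proves (4) and the integrability claim.

By Lemma 2 and the density of polynomials, the posteriors converge weakly to the point mass at $\theta$ whenever $\hat\theta_h\to\theta\in\Theta^\circ$ and $|h|\to\infty$. So $\mu$ has full support. Any one posterior is determined by its polynomial moments, and it determines $\mu$ up to a factor.

($\Leftarrow$) For a nonempty history, let $S(h)$ be the set of values seen at least $K$ times. If there are none, let $S(h)$ consist of one most frequent value, with ties broken in a fixed order. Then $S(hx)=S(h)$ for every $x\in S(h)$.

Put $\mu_{\mathcal X}=\mu$. For a proper subset $S$, let $\mu_S$ be the uniform probability on the face of $\Theta$ spanned by $S$. Let $\mathcal E_h$ be the posterior expectation under $\mu_{S(h)}$, with observations outside $S(h)$ discarded.

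Only rows in $S(h)$ affect $\mathcal E_h(z)$, and they are evaluated by Bayes' rule from the same prior. Hence $\mathcal E_h(z)=\mathcal E_h(z^\top)$. Since $\mathcal E_x(f)=f(x)$, the value of $z$ at the empty history depends only on its diagonal. So (1) may be used there.

Along any infinite sequence, $S(h)$ is eventually a fixed set $S$, and the other values occur finitely often. The rule is then Bayesian updating of the finite measure $\prod_{x\in S}\theta_x^K\,d\mu_S$, which has full support on that face. For a full-support prior on a finite simplex, the posterior concentrates around the observed frequencies along every sequence (Diaconis and Freedman [7]). This gives Convergence. ∎

The rule just constructed leaves ignorance abruptly. This cannot be avoided.

**Theorem 2** *Suppose an exchangeable learning rule satisfies Convergence and equals (1) at the empty history. If $h$ consists of one or more copies of $x$, then $\mathcal E_h(f)=f(x)$ for every act $f$ of horizon one.*

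**Proof:** Let $t\in[a,1)$ and $\delta=(1-t)/3$. Under (1), an act has value above $t$ exactly when all its outcomes are above $t$.

Suppose that $\mathcal E_x(f)>t$, that $g(x)>f(x)$, and that $g\ge f-\delta$. Let $z$ have row $x$ equal to $f$ and all other rows equal to $1-2\delta$. Let $z'$ have row $x$ equal to $g$ and all other rows equal to 1. Every coefficient of the quadratic form $Bz'-Bz$ is positive. By Lemma 3,
$$\mathcal E_\emptyset(z')\ge\mathcal E_\emptyset(z)>t,$$
so $\mathcal E_x(g)>t$.

Moving from $f$ to $g$ in small steps removes the condition $g\ge f-\delta$. Taking $f$ constant shows that $g(x)>t$ implies $\mathcal E_x(g)>t$. Taking $g=t$ shows that $f(x)<t$ implies $\mathcal E_x(f)\le t$.

So no $t\in[a,1)$ lies strictly between $f(x)$ and $\mathcal E_x(f)$. The reflected rule $1-\mathcal E_h(1-f)$ gives the same conclusion for $t\in(0,a]$. Hence $\mathcal E_x(f)=f(x)$.

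Suppose now that $\mathcal E_h(f)=f(x)$ for all $f$. Exchangeability says that $\mathcal E_{hx}$ gives the same value to row $x$ and column $x$ of any matrix. Choose the row to be $f$ and the column to be the constant $f(x)$. Then $\mathcal E_{hx}(f)=f(x)$, and induction completes the proof. ∎

## 4 LEARNING UNDER THE SYMMETRY AND EMBEDDING PRINCIPLES

Convergence is no longer assumed. Instead, a learning rule is given for every finite set of values, and the rules do not depend on how values are named or subdivided. This is Walley's representation invariance principle [18].

**Invariance** If $\rho:\mathcal X\to\mathcal Y$ is onto, then $\mathcal E^{\mathcal X}_h(x\mapsto f(\rho(x)))=\mathcal E^{\mathcal Y}_{\rho(h)}(f)$.

**Continuity** Each $\mathcal E_h$ is continuous.

The first lemma adapts the familiar argument that only extreme outcomes matter under ignorance [2, 16].

**Lemma 5** *For exchangeable rules that satisfy Invariance and Continuity,*
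$$\mathcal E_{x_1\dots x_n}(f)=\Phi_n(f(x_1),\dots,f(x_n);\ \min f,\max f),$$
*where $\Phi_n$ is continuous, nondecreasing, and symmetric in its first $n$ arguments.*

**Proof:** Invariance with $\rho=f$ shows that the value depends only on the list $y=(f(x_i))$ and the set of outcomes of $f$. Define $\Phi_n(y;m,M)$ using $n$ distinct observed values that pay $y$, and two unobserved values that pay $m$ and $M$.

Further unobserved values with outcomes in $[m,M]$ make no difference. Lowering them all to $m$, or raising them all to $M$, gives $\Phi_n(y;m,M)$ again, so Monotonicity applies. The stated properties are inherited from the rule. ∎

Write $t^{[n]}$ for a list of $n$ copies of $t$.

**Definition 3** *A* decomposable mean *$\mathcal M$ is a continuous, symmetric, nondecreasing and unanimous function on nonempty finite lists from $[0,1]$, whose value is unchanged when every entry of a sublist is replaced by the mean of that sublist. Write $s\circ t=\mathcal M(s,t)$. A point $j$ is a* ceiling *if $j\circ1=j$, and a* floor *if $j\circ0=j$.*

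The strictly increasing decomposable means are the quasi-arithmetic means of Kolmogorov and Nagumo [13, 15]. The general ones were listed by Fodor and Marichal [9].

Repeating a list leaves its mean unchanged. The mean of several blocks of equal length is the mean of their means. Every floor is at most $0\circ1$, and every ceiling is at least $0\circ1$. The other facts needed are proved next. Each has a dual for floors.

**Lemma 6** *Let $\mathcal M$ be a decomposable mean.*

*(i) If $j<t$ and $\mathcal M(j,t^{[n]})=j$ for some $n\ge1$, then $j$ is a ceiling.*

*(ii) If a list has an entry at or below a ceiling $j$, its mean is at most $j$. Truncating all entries from above at $j$ commutes with $\mathcal M$.*

*(iii) The map $y\mapsto(\mathcal M(y,y_i))_i$ preserves the mean, and its iterates converge to the constant list $\mathcal M(y)$.*

**Proof:** (i) We have $j\le j\circ t\le\mathcal M(j,t^{[n]})=j$. If $j\circ1>j$, continuity gives $w$ with $s=j\circ w\in(j,t]$. Then $j\circ s=j$, and
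$$s=\mathcal M(j,w,s)=\mathcal M(j,w,j)=\mathcal M(s,s,j)=j,$$
a contradiction.

(ii) Let $s\le j\le t$, $p=s\circ j$ and $q=s\circ t$. Then
$$p\circ q=\mathcal M(s,s,j,t)=\mathcal M(s,s,j,j)=p.$$
If $p<q$, then $p$ is a ceiling by (i), and $q\le p\circ1=p$. So $p=q$. Thus, in a list with an entry at most $j$, entries above $j$ can be lowered to $j$ without changing the mean. Both claims follow, the case of a list wholly above $j$ being immediate.

(iii) Let $y$ have length $n$ and mean $t$. The blocks $(y,y_i)$ together form $n+1$ copies of $y$, so the mean is preserved. Each iteration therefore applies $w\mapsto\mathcal M(t^{[n]},w)$ to every entry. The smallest entry increases to a fixed point $j\le t$. If $j<t$, then (i) and (ii) give $\mathcal M(y)\le j$, a contradiction. The largest entry is treated dually. ∎

**Definition 4** Guards *for $\mathcal M$ are continuous nondecreasing functions $b,c:[0,1]\to[0,1]$ such that, for every $t$, the point $b(t)$ is a floor, $c(t)$ is a ceiling, and*
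$$b(t)\le t\le c(t),\qquad b(t\circ0)=b(t),\qquad c(t\circ1)=c(t).$$

**Theorem 3** *Suppose a family of exchangeable learning rules satisfies Invariance and Continuity. Then there is a decomposable mean $\mathcal M$ with guards $b,c$ such that, for all $n\ge1$ and all acts $f$ of horizon one,*

$$\mathcal E_{x_1\dots x_n}(f)=\operatorname{med}\Big(b(\max f),\ \mathcal M\big(f(x_1),\dots,f(x_n)\big),\ c(\min f)\Big).\tag{8}$$

*Conversely, let $\mathcal M$ be a decomposable mean with guards $b,c$. Then (8), together with (1) at the empty history, defines such a family if and only if $b(1)\le a\le c(0)$.*

Necessity is proved in three lemmas, under the hypotheses of the first part. The history is always $1,2,\dots,n$, with distinct values. By Lemma 5, row $x$ of a matrix $z$ has value
$$r_x=\Phi_{n+1}\big(z_{x1},\dots,z_{xn},z_{xx};\ \min_y z_{xy},\max_y z_{xy}\big).$$
The matrix has value $\Phi_n(r_1,\dots,r_n;\min_x r_x,\max_x r_x)$, where $x$ ranges over unobserved values as well. Put $\phi_n(t;m,M)=\Phi_n(t^{[n]};m,M)$.

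**Lemma 7** *There is a decomposable mean $\mathcal M$ such that, for $n\ge3$,*
$$\Phi_n(y;\min y,\max y)=\mathcal M(y),\qquad \Phi_n(y;m,M)=\phi_n(\mathcal M(y);m,M).$$

**Proof:** Put $A_n(y)=\Phi_n(y;\min y,\max y)$. Let $n\ge3$, and let $\Psi$ be either $A_n$ or $\Phi_n(\cdot\,;m,M)$.

Take $n$ lists $R_i$ of length $n+1$, each with two equal entries marked. In the second case, all entries are to lie in $[m,M]$. I claim that
$$\Psi(A_{n+1}(R_1),\dots,A_{n+1}(R_n))\tag{9}$$
is unchanged by any permutation of the unmarked entries among the lists.

Let $z_{ii}$ be the marked value of $R_i$, and put its unmarked entries in the other observed positions of row $i$. In the second case, add two unobserved values $u,v$ with constant rows $m,M$, and set $z_{iu}=z_{iv}=z_{ii}$. Then (9) is the value of $z$.

In the observed block, permuting the off-diagonal entries of a row preserves this value. By transposition, so does permuting those of a column. For $n\ge3$, any two off-diagonal cells are connected by moves along rows and columns through such cells. These permutations therefore generate the whole symmetric group, proving the claim.

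Say that a number $w$ between $s$ and $t$ *replaces* $(s,t)$ in a function if substituting $(w,w)$ for two arguments $(s,t)$ never changes its value. Express $\Psi(s,t,\dots)$ as (9), using constant lists $s^{[n+1]},t^{[n+1]},\dots$. Two facts follow.

First, if $n=2p-1\ge3$, exchange $p$ unmarked entries between the first two lists. This shows that $A_{n+1}(s^{[p]},t^{[p]})$ replaces $(s,t)$ in $A_n$.

Second, if $w$ replaces $(s,t)$ in $A_{n+1}$, it does so in $\Psi$. Exchange one entry between the two lists, change one pair $(s,t)$ to $(w,w)$ in each, and move the marks to these new pairs. Then repeatedly bring a remaining $s$ and $t$ into the first list and change them to $(w,w)$. There is room because $n-1\ge2$. Both lists end as $w^{[n+1]}$.

So a replacement exists in every $A_n$ with $n\ge3$. For $n\ge4$ it descends to $A_4$, and must equal $s\circ t:=A_4(s,s,t,t)$. Hence $s\circ t$ replaces $(s,t)$ in every $\Psi$. Define $\mathcal M$ as the identity on single entries, as $\circ$ on pairs, and as $A_n$ on longer lists.

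Given a list, take the closure of the set of lists obtained from it by repeated replacements. This compact set is closed under replacements. Choose a member whose spread $\max-\min$ is least, and suppose its extremes are $s<t$. Keep replacing a pair $(s,t)$. Whether $s\circ t$ equals $s$, equals $t$, or lies between them, one extreme value eventually disappears. This reduces the spread, a contradiction.

The closure therefore contains a constant list. By continuity, its entry is the mean of the original list. Applying this to sublists gives decomposability, and applying it inside $\Phi_n(\cdot\,;m,M)$ gives the second identity. ∎

**Lemma 8** *For each $N\ge4$, $\Phi_N$ has the form (8), where $b_N,c_N$ are continuous and nondecreasing, $b_N(t)\le t\le c_N(t)$, every $b_N(t)$ is a floor and every $c_N(t)$ is a ceiling.*

**Proof:** Let $n=N-1$ and $\phi=\phi_N$. Fix numbers $t_1,\dots,t_n,e,r$, and consider matrices with at least one unobserved value, of the following form:

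- $z_{ij}=t_i$ for observed $i,j$.
- Every unobserved row is constant, equal to $r$.
- Each unobserved column $u$ holds $e$ in all observed rows but one. That row *receives* a number $w_u$.

In $z^\top$, the values of the observed rows do not depend on what is received. Row $u$ has value $\mathcal M(w_u,e^{[n-1]},r)$. Unobserved rows matter only through their extreme values. Hence *the value of $z$ depends on the set of numbers received, but not on which rows receive them or how often.* This is used three times.

(a) Let $m\le t$ and $\ell=\phi(t;m,t)$. Take $t_i=e=t$ and $r=\ell$. Giving $m$ to one row yields $\mathcal M(\ell,t^{[n-1]})$. Giving it to every row yields $\ell$. So
$$\mathcal M(\ell,t^{[n-1]})=\ell,$$
and either $\ell=t$ or $\ell$ is a ceiling. Dually, $\phi(t;t,M)$ is $t$ or a floor.

In (b) and (c), assume $t\ge0\circ1$. Then $\phi(t;t,M)=t$.

(b) Take $t_i=e=r=t$, and put $s=\phi(t;m,M)\in[\ell,t]$. Giving $m$ to row 1 and $M$ to row 2 yields $\ell$. Giving both to row 1 yields $\mathcal M(s,t^{[n-1]})\ge s$. Hence $\phi(t;m,M)=\ell$.

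(c) Put $c_N(m)=\phi(1;m,1)$. This is a ceiling by (a), and $\ell\le c_N(m)$. Suppose $\ell<t$. Take $t_1=e=1$ and $t_2=\dots=t_n=r=t$. Giving $m$ to row 1, or else to row 2, shows that
$$\mathcal M(c_N(m),t^{[n-1]})=\mathcal M(1,\ell,t^{[n-2]})=\ell .$$
This forces $c_N(m)\le\ell$. In all cases, therefore, $\phi(t;m,M)=\min(t,c_N(m))$.

Dually, for $t\le0\circ1$ we have $\phi(t;m,M)=\max(t,b_N(M))$, where $b_N(M)=\phi(0;0,M)$. Since $b_N\le0\circ1\le c_N$, these formulas and Lemma 7 give (8). The other properties follow from the definitions of $b_N$ and $c_N$. ∎

**Lemma 9** *Let $n\ge1$. If $\Phi_{n+1}$ has the form (8), with functions $b,c$ as in Lemma 8, then so does $\Phi_n$, with the same functions.*

**Proof:** By Lemma 6(ii), $\Phi_{n+1}(y;\min y,\max y)=\mathcal M(y)$.

Suppose $m\le t\le c(m)$. Use one unobserved value $u$, and let $z$ equal $t$ except that $z_{1u}=m$. Every row has value $t$. Transposing gives $\phi_n(t;\mathcal M(t^{[n]},m),t)=t$. With the dual identity and Monotonicity, this shows that

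$$\phi_n(t;p,q)=t\quad\text{if}\quad\mathcal M(t^{[n]},m)\le p\le t\le q\le\mathcal M(t^{[n]},M),\tag{10}$$

whenever $t$ lies in both $[m,M]$ and $[b(M),c(m)]$.

Now take any $(y;m,M)$, and let $\tau$ be truncation to $[b(M),c(m)]$. Transposing a matrix with constant rows gives
$$\Phi_n(y;m,M)=\Phi_n(y';m',M'),$$
where each entry $w$ is replaced by $w'=\tau(\mathcal M(y,w))$. By Lemma 6, the mean of $y'$ is $t:=\tau(\mathcal M(y))$.

Iterate this identity. No later step truncates, because
$$[m',M']\subseteq[b(M),c(m)]\subseteq[b(M'),c(m')].$$
Each later step thus applies $w\mapsto\mathcal M(t^{[n]},w)$. The observed entries converge to $t$ by Lemma 6(iii), and the extremes move monotonically toward $t$. Continuity and (10), applied with $m',M'$, give $\Phi_n(y;m,M)=t$. ∎

**Proof:** (theorem) ($\Rightarrow$) By Lemmas 8 and 9, the pair $b_N,c_N$ works for all $1\le n\le N$. Since $c_N(m)=\Phi_1(1;m,1)$, and dually for $b_N$, the pair does not depend on $N$.

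For $n=1$, take the matrix equal to 1 except that $z_{1u}=m$. Its value is $c(m)$, and the value of its transpose is $c(m\circ1)$. This equality and its dual show that $b,c$ are guards.

($\Leftarrow$) Only invariance under transposition needs proof. Put $\beta=b(1)$ and $\kappa=c(0)$. Let $J$ be truncation to $[\beta,\kappa]$, and write $t^+=\max(t,\kappa)$. The number $T=\mathcal E_h(z)$ is determined by $J(T)$, $T^+$ and $\min(T,\beta)$. The last two are dual, so it suffices to treat the first two.

Let $h=x_1\dots x_n$ be nonempty. By Lemma 6(ii), $J(\Phi_n(y;m,M))=\mathcal M(Jy)$. So $J(T)$ is the mean of the numbers $J(z_{x_ix_j})$, with the terms $i=j$ counted twice. Transposition preserves it.

Every point of $[\kappa,1]$ is a value of $c$, hence a ceiling. So $\mathcal M(y)^+=(\min y)^+$. Also $c(\mathcal M(y))=c(\min y)$, because $\mathcal M(y)$ is bounded above by an iterate of $t\mapsto t\circ1$ starting at $\min y$. Finally, $c(b(M))=c(0)$, because $b(M)\le0\circ1$. It follows that

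$$\Phi_n(y;m,M)^+=\min\{(\min y)^+,\,c(m)\},\qquad c(\Phi_n(y;m,M))=\min\{c(\min y),\,c(c(m))\}.$$

Substitution in (2) shows that $T^+$ is the minimum of the following numbers:

- $z_{xy}^+$, when both $x$ and $y$ occur in $h$;
- $c(z_{xy})$, when at least one of them occurs in $h$, or $x=y$;
- $c(c(z_{xy}))$, for all $x,y$.

Transposition preserves this collection.

At the empty history, suppose $\beta\le a\le\kappa$. Then $J(T)$ depends only on the diagonal of $z$, and $T^+=\min\{\min_x z_{xx}^+,\ c(\min z)\}$. Both are invariant.

To see that this restriction on $a$ is needed, take the matrix with constant rows 0 and 1. Its value is $a$, and its transpose has value $\operatorname{med}(\beta,a,\kappa)$. ∎

**Corollary 1** *Suppose a family of exchangeable learning rules satisfies Invariance and Continuity. On nonempty histories and acts of horizon one, the following hold.*

*(i) Evaluations depend on the relative frequencies and not on the sample size.*

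*(ii) If Convergence holds, then $\mathcal E_{x_1\dots x_n}(f)=\frac1n\sum_i f(x_i)$.*

*(iii) If every evaluation is strictly increasing in the outcome of each observed value, then $\mathcal E_{x_1\dots x_n}(f)=u^{-1}\big(\frac1n\sum_i u(f(x_i))\big)$ for one continuous strictly increasing function $u$.*

**Proof:** Repeating a history does not change (8), which gives (i). Repeating it indefinitely gives (ii). In (iii), $\mathcal M$ is strictly increasing, so its only floor is 0 and its only ceiling is 1. Thus $b\equiv0$ and $c\equiv1$. The Kolmogorov–Nagumo theorem states that a strictly increasing decomposable mean has the displayed form. ∎

## 5 DISCUSSION

Form (8) includes the agent that stays ignorant forever. Take $\mathcal M(y)=\operatorname{med}(\min y,a,\max y)$, $b(t)=\min(t,a)$ and $c(t)=\max(t,a)$. It also includes possibilistic agents, such as
$$\mathcal E_{x_1\dots x_n}(f)=\min\{\min_i f(x_i),\ \min f+\lambda\},\qquad\lambda\ge0,$$
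for which an unseen value carries a fixed degree of surprise. Caution about unseen values is thus compatible with the hypotheses of Theorem 3, but repeating the same evidence can never reduce it.

The three main conditions of Theorem 1 are each needed. The permanently ignorant agent fails only Convergence. Rule (3), when folded back, fails only exchangeability. The imprecise Dirichlet model applied directly to acts of every horizon fails only (2). More generally, (4) gives $\mathcal E_h(f)+\mathcal E_h(1-f)=1$. This excludes every convergent rule that always retains a positive margin of pessimism or optimism, however quickly the margin shrinks.

The closest earlier work is that of Epstein and Seo [8], who identified the conflict among symmetry, dynamic consistency and ambiguity. When evaluations are continuous and strictly increasing, additive representations follow from Gorman's separability theorem [12]; see also Mongin and Pivato [14]. Berton, Doldi and Maggis [3] obtain state-dependent expected utility from strict monotonicity, continuity and consistency over all sub-$\sigma$-algebras. Strict monotonicity excludes (1), so this route does not reach an agent that starts from vacuous belief. Theorem 1 uses convergence in its place, and admits the improper priors and non-additive initial stages that then appear. Theorem 3 assumes neither strictness nor convergence.

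The representation of exchangeable models on the polynomials $Bf$ goes back to de Finetti. De Cooman, Quaeghebeur and Miranda [6] extended it to coherent lower previsions, using a stronger notion of exchangeability than invariance of values. Reduction to a parameter for general invariant preferences, in the spirit of Lemma 3, is studied by Al-Najjar and De Castro [1].

Representation invariance has been studied for coherent predictive systems in [4, 5]. There the sample average, associated with Haldane's prior and with Rubin's Bayesian bootstrap [17], is singled out by requiring precise probabilities. Corollary 1 derives that precision from dynamic consistency and convergence, without assuming coherence.

Two questions remain open here. Theorem 1 does not describe all possible behavior before every value has occurred $K$ times. Its proof also uses convergence along every sequence, and I do not know whether almost sure convergence under each independent sampling law would suffice.

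## 6 CONCLUSION

This paper examines how a dynamically consistent agent can learn when the order of its observations is irrelevant. If its monotone certainty equivalents converge to sample averages along every sequence, it is exactly Bayesian once it has seen each value often enough. If it also starts from (1), it must treat its first observation as conclusive. Under representation invariance and continuity, its evaluations after any data have the form (8), and convergence leaves only the sample average. A designer who wants caution that fades without ever vanishing must give up folding back or the symmetry of the observations.
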